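# How many set-ups does process-constrained Bayesian optimisation need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In process-constrained Bayesian optimisation, $p$ of the $d$ control variables are expensive to reset, so many experiments must share each setting of them. We ask how many such *set-ups* are needed to keep the total regret of $N$ experiments near its unconstrained optimum. One set-up exposes a whole slice of the objective, which suggests that the answer depends on $p$. For the squared exponential kernel it does not. Regret $\tilde O(\sqrt N)$ takes $\Theta\big((\log N/\log\log N)^d\log\log N\big)$ set-ups for every $p\ge1$, so constraining one variable costs as much as constraining all of them. With $(\log N)^\alpha$ set-ups, the minimax regret exponent is $1$ for $\alpha<p$, $2/3$ for $p\le\alpha<d$, and $1/2$ for $\alpha\ge d$. For Matérn kernels, the count suggested by $p$ is correct if and only if the smoothness satisfies $\nu\le3$. Above this threshold a third regime appears, whose rate we determine for one constrained and one free variable.

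## 1 Introduction

A furnace can treat many samples for different durations, but only at one temperature. Vellanki et al. [1] introduced *process-constrained batch Bayesian optimisation* for such situations. An experiment is a point $z=(x,u)$, and all experiments in a batch share the constrained part $x$ while the free part $u$ varies.

This arrangement is meant to save set-ups. If only the final recommendation matters, the saving is clear: a product grid with $n$ levels per variable has $n^d$ points but only $n^p$ values of $x$. In a running process, however, every poor sample is a loss. Does the saving survive when all the experiments count?

We formulate the question as follows. Let $\mathcal Z=[0,1]^p\times[0,1]^q$, with $p,q\ge1$ and $d=p+q$. The objective $f$ lies in the unit ball of the reproducing kernel Hilbert space (RKHS) of a kernel $k$. An experiment at $z$ returns $f(z)$ plus independent $\mathcal N(0,1)$ noise, and its *gap* is $\Delta(z)=\max_{\mathcal Z}f-f(z)$. A possibly randomised policy chooses $z_1,\dots,z_N$ adaptively. It *uses $T$ set-ups* if $x$ changes at most $T-1$ times. We study

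$$R(N,T)=\inf_{\text{policies using }T\text{ set-ups}}\ \sup_{\|f\|\le1}\ \mathbb E\sum_{i=1}^N\Delta(z_i).$$

Our lower bounds allow feedback after every experiment, and our algorithms need no feedback within a set-up. A set-up may therefore be one batch of freely chosen size. It may also be a run of batches of a fixed size $K$, as in [1], since rounding to multiples of $K$ changes only constants.

Throughout, $N$ is large. Constants $c,C>0$ depend only on $p,q,k$ and may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log N$.

Our first result concerns the kernel used in [1].

**Theorem 1.** *Let $k$ be squared exponential. Put $m=\log N/\log\log N$ and $\lambda=T/m^d$.*

*(a) For every $T$, $R(N,T)\ge cN^{1/2+2^{-C\lambda-4}}$. For $T\ge Cm^p$, $R(N,T)=\tilde O\big(N^{1/2+2^{-\lfloor c\lambda\rfloor}/6}\big)$.*

*(b) If $Cm^p\le T=o(m^d)$, then $R(N,T)=N^{2/3+o(1)}$.*

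*(c) If $T\le(\log N)^\alpha$ for a fixed $\alpha<p$, then $R(N,T)=N^{1-o(1)}$.*

By (a), $\Theta(m^d\log\log N)$ set-ups are necessary and sufficient for regret $\tilde O(\sqrt N)$. The proof shows that this many suffice even if changing $u$ also requires a new set-up. The free variables thus save only a constant factor.

Our second result locates the smoothness at which this effect begins.

**Theorem 2.** *Let $k$ be Matérn with smoothness $\nu>0$. Put $s=\nu+d/2$ and*

$$\rho_1=T^{-\nu/p},\qquad \rho_2=N^{-\nu/(2\nu+d)}.$$

*For $\nu>3$ put also $\rho_3=(NT^{s-1})^{-\nu/(3\nu+d-3+p(s-1))}$.*

*(a) If $\nu\le3$, then $R(N,T)=\tilde\Theta\big(N(\rho_1+\rho_2)\big)$.*

*(b) If $\nu>3$, then $cN(\rho_1+\rho_2+\rho_3)\le R(N,T)\le\tilde O\big(N(\rho_1+N^{-\nu/(3\nu+d-3)})\big)$.*

*(c) If $\nu>3$ and $p=q=1$, the lower bound is tight:*

$$R(N,T)=\tilde\Theta\Big(N\big[T^{-\nu}+N^{-\nu/(2\nu+2)}+(NT^{\nu})^{-\nu/(4\nu-1)}\big]\Big).$$

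Here $\rho_2$ is the unconstrained rate, and $\rho_1$ is the error of interpolating between $T$ slices. The new term $\rho_3$ is the cost of experiments that the policy must run although it knows they are poor. The case $p=q=1$ is that of the benchmark and SVM studies in [1].

**Corollary 3.** *For the Matérn kernel, let $\theta^*$ be the infimum of those $\theta$ for which $N^{\theta/(2\nu+d)}$ set-ups give regret $N^{1+o(1)}\rho_2$. If $\nu\le3$, then $\theta^*=p$. If $\nu>3$, then*

$$\max\Big\{p+\frac{\nu-3}{s-1},\ \frac{d(\nu-d)}{s+d-2}\Big\}\le\theta^*\le d,$$

*and $\theta^*=2-3/\nu$ when $d=2$. In particular, $\theta^*=p$ exactly when $\nu\le3$, and $\theta^*\to d$ as $\nu\to\infty$.*

To see the mechanism, suppose that $f$ has many nearly equal peaks, all at different values of $x$. A policy can compare them by giving each its own set-up, or by interpolating their heights from shared slices. The shared slices miss the peaks. When $f$ is very smooth, the loss from missing a peak is much larger than the height differences that must be resolved.

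## 2 Related background

### 2.1 Bayesian optimisation in an RKHS

Without constraints, the minimax regret is $\Omega(\sqrt N)$ for the squared exponential kernel and $\Omega(N\rho_2)$ for the Matérn kernel [2]. Both bounds are attained up to logarithms [3], and [4] gives lower bounds for general kernels. We use the following descriptions of the two spaces.

For $k(z,z')=\exp(-|z-z'|^2/2\ell^2)$ and any centre $z_0$, the functions $k(z,z_0)(z-z_0)^\beta/(\ell^{|\beta|}\sqrt{\beta!})$, $\beta\in\mathbb N^d$, form an orthonormal basis [5]. Bounding Taylor coefficients by Markov's polynomial inequality gives

$$\|k(\cdot,z_0)P\|\le n^{Cn}\max_{\mathcal Z}|P|\qquad(z_0\in\mathcal Z,\ \deg P\le n,\ n\ge2).\tag{1}$$

Write $E(z)=k(z,0)$, so that $c\le E\le1$ on $\mathcal Z$. Let $V_n$ consist of the functions $EP$ with $P$ of degree less than $n$ in each variable. By Cauchy–Schwarz, truncating the basis expansion of $f$ has squared error at most $\sum_{j\ge n}(d/\ell^2)^j/j!$ on $\mathcal Z$. Hence

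$$\inf_{v\in V_n}\max_{\mathcal Z}|f-v|\le N^{-2}\qquad\text{for }n=\lceil Cm\rceil.\tag{2}$$

The Matérn RKHS is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm [6]. For $h\le1/2$, let $f_h$ be the Fourier truncation of $f$ to frequencies at most $1/h$. Cauchy–Schwarz gives

$$\|f-f_h\|_\infty\le Ch^\nu,\qquad\|D^jf_h\|_\infty\le C(1+h^{\nu-j}),\tag{3}$$

with an extra factor $\sqrt{\log(1/h)}$ when $j=\nu$. Fix a power of two $r\ge s$. By (3) and Taylor's theorem, on any cube of side $O(h)$ both $f$ and $f_h$ are within $Ch^\nu$ of a polynomial of degree at most $r$.

### 2.2 Batches and switches

The analysis in [1] concerns the quality of the constrained setting, $\max_uf(x,u)$. It does not charge the individual members of a batch. Grimm et al. [7] give further process-constrained algorithms, and Lin et al. [8] study switching costs in modular systems.

If every variable may change within a batch, $\Theta(\log\log N)$ batches are necessary and sufficient for near-optimal regret [3, 9]. If every change of point counts as a switch, Calandriello et al. [10] bound the number of switches through the information gain.

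The closest lower bound is that of Simchi-Levi and Xu [11]. They show that $M$ independent arms require $\Omega(M\log\log N)$ switches, and they obtain the exponents $1/(2-2^{-J})$ that recur below. In their model, an arm reveals nothing about the others. In ours, $O(m^p)$ set-ups suffice to learn the entire objective, so a lower bound must charge for the information gained.

### 2.3 Finding the optimum vs. paying for the search

The exponent $2/3$ is familiar from partial monitoring, where comparing two good actions may require playing a bad one [12]. Ordinary bandit feedback never forces this, but we show that a process constraint does.

We borrow several standard tools: the elimination schedule of [13], local polynomial models [14], and the use of fixed reference times against adaptive schedules [15]. We also use barycentric spanners [16], in the following form.

**Lemma 1.** *Let $V$ be a finite-dimensional space of continuous functions on a compact set $A$. There are at most $\dim V$ points $y\in A$ and weights $|w_y(z)|\le1$ such that $v(z)=\sum_yw_y(z)v(y)$ for all $v\in V$ and $z\in A$.*

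*Proof.* Choose the points to maximise the absolute determinant of a basis evaluated at them, and apply Cramer's rule. ∎

For polynomials of degree less than $n$ on $[0,1]$, this gives the $n$ *Fekete nodes* $\Gamma$. Their Lagrange polynomials satisfy $|L_\gamma|\le1$. Markov's inequality gives $|L_\gamma'|\le2n^2$, so the nodes are at least $1/(2n^2)$ apart.

## 3 Proposed method

Both algorithms eliminate candidates from a dyadic grid $\mathcal Z_N\subset\mathcal Z$ of mesh about $N^{-C}$. The unit ball is uniformly Hölder, so for large $C$ the best grid point has gap at most $1/N$.

Starting from $A_1=\mathcal Z_N$, phase $i$ samples a finite design $S_i$, using one set-up per distinct value of $x$. From the sample means $\bar f(y)$ of that phase it forms

$$\hat f(z)=\sum_{y\in S_i}w_y(z)\bar f(y),\qquad z\in A_i.$$

After the last phase, one survivor is repeated. The algorithms stop as soon as $N$ experiments have been run.

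---
**Algorithm 1** (squared exponential kernel, $J$ phases)

Take $n$ from (2). Put $B=N^{1/(2-2^{-J})}$ and $\varepsilon_i=B^{-(1-2^{-i})}$. For $i=1,\dots,J$:

1. If $i=1$, take $S_1=\Gamma^d$ with weights $w_y(z)=\frac{E(z)}{E(y)}\prod_lL_{y_l}(z_l)$. Otherwise apply Lemma 1 to $V_n$ on $A_i$.
2. Run each design point $\lceil Cn^{2d}\varepsilon_i^{-2}\log N\rceil$ times.
3. Keep $A_{i+1}=\{z\in A_i:\hat f(z)\ge\max_{A_i}\hat f-2\varepsilon_i\}$.

---

For Matérn kernels we use local designs. Fix a large constant $\Lambda=\Lambda(r,d)$. Call $S\subset\mathcal Z_N$ an *$h$-design for $A$* if every $z\in A$ has weights $w_y(z)$, $y\in S$, such that:

- $w_y(z)=0$ unless $\|y-z\|_\infty\le2h$;
- $\sum_y|w_y(z)|\le\Lambda$;
- $\sum_yw_y(z)P(y)=P(z)$ whenever $\deg P\le r$.

The resulting estimate has bias $O(h^\nu)$. The design may contain eliminated points, and Algorithm 2 prices these by the phase in which they were eliminated.

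---
**Algorithm 2** (Matérn kernel, $J$ phases)

Put $h_i=2^{-i}$, $\varepsilon_i=h_i^\nu$ and $T'=\lfloor(T-1)/J\rfloor$. For $i=1,\dots,J$:

1. Give each $y\in\mathcal Z_N$ the price $\varepsilon_j$, where $j\le i$ is the last index with $y\in A_j$.
2. Among the $h_i$-designs for $A_i$ with at most $T'$ values of $x$, choose one of least total price.
3. Run each design point $\lceil\varepsilon_i^{-2}\log N\rceil$ times.
4. Keep $A_{i+1}=\{z\in A_i:\hat f(z)\ge\max_{A_i}\hat f-3C_0\varepsilon_i\}$, where $C_0$ is a large constant.

---

We make no claim that step 2 is computationally efficient.

### 3.1 Regret analysis for the squared exponential kernel

Let $T\ge2(n^p+1)$, and take $J=\min\{1+\lfloor T/(2n^d)\rfloor,\lceil\log N\rceil\}$. Algorithm 1 then uses at most $n^p+(J-1)n^d+1\le T$ set-ups. Giving every design point its own set-up would add at most $n^d$.

The weights have absolute sum $O(n^d)$. By (2) and Gaussian tail bounds, with probability at least $1-1/N$ we have $|\hat f-f|\le\varepsilon_i$ on $A_i$ in every phase. On this event the best grid point survives, and $\Delta\le5\varepsilon_i$ on $A_{i+1}$.

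Phase $i$ therefore has regret $\tilde O(\varepsilon_{i-1}\varepsilon_i^{-2})=\tilde O(B)$, where $\varepsilon_0=1$. The final repetitions cost at most $5N\varepsilon_J=5B$. Now $1/(2-2^{-J})\le1/2+2^{-J}/3$, and $B=O(\sqrt N)$ when $J=\lceil\log N\rceil$. The upper bounds in Theorem 1(a) and (b) follow. ∎

### 3.2 Regret analysis for Matérn kernels

Fix a dyadic $h\in[1/N,1/2]$ and put $\varepsilon=h^\nu$. Let $A\subset\mathcal Z_N$ satisfy $\Delta\le C_1\varepsilon$ on $A$. Constants in the next two lemmas may depend on $C_1$.

Divide $\mathcal Z$ into cubes $Q$ of side $h$. Call $Q$ *active* if it meets $A$, and *interior* if its concentric triple $3Q$ lies in $\mathcal Z$. For interior cubes write $\Delta^+(Q)=\max_{3Q}\Delta$.

The key geometric fact is that sharply curved near-maxima occupy few cubes.

**Lemma 2.** *Let $\nu>2$. Every active interior cube has $\Delta^+(Q)\le Ch^2$. There is a constant $C_2$ such that, for $t\ge C_2\varepsilon$, the number of active interior cubes with $\Delta^+(Q)\ge t$ is at most*

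$$Ch^{1-d}(h^2/t)^{1/(s-2)}.$$

The proof is in the supplementary material. Here $s>3$, so summing over dyadic values of $t$ gives, for active interior cubes and any $t_0>0$,

$$\sum_{Q:\ \Delta^+(Q)\le\max(t_0,\,C_2\varepsilon)}\Delta^+(Q)\le Ch^{\nu-d}+Ch^{1-d}\,t_0\,(h^2/t_0)^{1/(s-2)}.\tag{4}$$

For $t_0=Ch^2$ the right side is $O(h^{\nu-d}+h^{3-d})$. This is the source of the threshold $\nu=3$.

Define the *cost* of a design $S$ as $\sum_{y\in S}\Delta(y)$.

**Lemma 3.** *There are $h$-designs for $A$, each with $O(h^{-d})$ points, having:*

*(i) $O(h^{-d})$ values of $x$ and cost $O(h^{\nu-d})$;*

*(ii) $O(h^{-p})$ values of $x$ and cost $\tilde O(h^{\nu-d}+h^{3-d})$;*

*(iii) $O(n/h)$ values of $x$ and cost $O(h^{\nu-2}+hn^{-\nu})$, provided that $d=2$, $\nu>3$ and $n\in[1,1/h]$ is a power of two.*

*Proof.* All the points constructed below lie in $\mathcal Z_N$ when its mesh is fine enough.

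(i) In each active cube, apply Lemma 1 to the polynomials of degree at most $r$ on $A\cap Q$.

(ii) The gradient need not vanish at a boundary maximum, so we refine the mesh near the boundary. Cut $[0,1]$ at the multiples of $h$, and also at $2^{-j}h$ and $1-2^{-j}h$ for $1\le j\le\lceil\log_2(1/\varepsilon)\rceil$. This gives $O(1/h)$ intervals. In each product box that meets $A$, take the equispaced product grid with $r+1$ nodes per side. The result is an $h$-design with the stated numbers of points and values of $x$.

Let $F=\max_{\mathcal Z} f-f_h$, so that $|F-\Delta|\le C\varepsilon$. Take $z\in A$ in a box whose $l$-th side has length $\delta$.

- If that side is an end interval, then $\delta\le h\varepsilon$, and (3) gives $\delta|\partial_lF(z)|=\tilde O(\varepsilon)$.
- Otherwise both points $z\pm\delta e_l$ lie in $\mathcal Z$, where $F\ge-C\varepsilon$. Taylor's theorem gives $\delta|\partial_lF(z)|\le C\varepsilon+Ch^2\|D^2F\|_\infty=\tilde O(\varepsilon+h^2)$.

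A further Taylor expansion shows that $\Delta=\tilde O(\varepsilon+h^2)$ on the whole box. This proves (ii) for $\nu\le2$.

For $\nu>2$, only $\tilde O(h^{1-d})$ boxes are not interior cubes, and each costs $\tilde O(h^2)$. The interior cubes are covered by (4) with $t_0=Ch^2$.

(iii) Here $s=\nu+1$. Put $t_0=h^2n^{2-s}$. Call an active cube *flat* if it is interior and $\Delta^+(Q)\le\max(t_0,C_2\varepsilon)$. By Lemma 2 there are only $O(n/h)$ other active cubes. In those we keep the points from (i), at total cost $O(h^{\nu-2})$.

In a flat cube, replace each point $(x,u)$ from (i) by $r+1$ points $(x',u)$. The values $x'$ are consecutive multiples of $h/(rn)$ whose span contains $x$. Lagrange interpolation in $x$ has bounded weights, so this is again an $h$-design. The new points use $O(n/h)$ values of $x$ in total.

To bound their gaps, let $P$ be a polynomial of degree at most $r$ within $C\varepsilon$ of $\Delta$ on $3Q$. Markov's inequality gives $|\partial_x^2P|\le C(\Delta^+(Q)+\varepsilon)/h^2$ there. For $|\tau|\le h/n$ it follows that

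$$\Delta(x+\tau,u)\le\Delta(x+\tau,u)+\Delta(x-\tau,u)\le C\varepsilon+C\Delta^+(Q)/n^2.$$

By (4), the flat cubes cost $O(h^{\nu-2}+n^{-2}h^{-1}t_0n)=O(h^{\nu-2}+hn^{-\nu})$. ∎

**Upper bounds in Theorem 2.** Run Algorithm 2 with final scale $h=2^{-J}\ge N^{-1/(2\nu+d)}$, and suppose that $T'\ge Ch^{-p}$. Step 2 is then always feasible, because the size of design (ii) does not depend on $f$.

For large $C_0$, with probability at least $1-1/N$ we have $|\hat f-f|\le C_0\varepsilon_i$ on $A_i$ in every phase. On this event:

- the best grid point always survives;
- every point of $A_i$ has gap at most $6C_0\varepsilon_{i-1}$, so Lemma 3 applies with $C_1=6\cdot2^\nu C_0$;
- a point eliminated in phase $j$ has gap at least $C_0\varepsilon_j$.

The price of $y$ in phase $i$ therefore lies between $c\Delta(y)$ and $C(\Delta(y)+\varepsilon_i)$. So, up to a constant, the chosen design satisfies every cost bound in Lemma 3 whose design fits within $T'$ set-ups.

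Multiply these costs by the number of repetitions, sum over phases, and add $O(Nh^\nu)$ for the final repetitions. Design (ii) gives

$$R(N,T)=\tilde O\big(Nh^\nu+h^{-\nu-d}+h^{3-d-2\nu}\big).\tag{5}$$

For $d=2$ and $\nu>3$, design (iii) with $n\asymp\min(T'h_i,1/h_i)$ gives

$$R(N,T)=\tilde O\big(Nh^\nu+h^{-\nu-2}+h^{1-2\nu}(Th)^{-\nu}\big).\tag{6}$$

Write the upper bound claimed in any part of Theorem 2 as $\tilde O(N\rho)$. Choose the least dyadic $h$ with $h^\nu\ge\rho(\log N)^C$. If $h>1/2$, the trivial bound $R\le2N$ suffices. Otherwise $\rho\ge\rho_1$ ensures that $T'\ge Ch^{-p}$, and the remaining terms of $\rho$ ensure that $Nh^\nu$ dominates (5) or (6). This proves all three upper bounds.

Finally, if $T'\ge Ch^{-d}$, design (i) removes the last term of (5). Hence $\theta^*\le d$. ∎

## 4 Hard test functions

### 4.1 A lower bound that charges for information

A *hard family with parameters $(a,\mu,G)$* consists of a function $f_0$ with gap $\Delta_0$, functions $b_1,\dots,b_M$, and sets $X_1,\dots,X_M\subset[0,1]^p$. For all $z=(x,u)\in\mathcal Z$ we require:

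- **(H1)** $\|f_0\|\le\frac12$, $\|ab_j\|\le\frac12$, $|b_j(z)|\le1$, and $b_j=1$ at some maximiser of $f_0$ on $\mathcal Z$.
- **(H2)** The point $x$ lies in at most $\mu M$ of the sets $X_j$.
- **(H3)** If $x\notin X_j$, then $a(b_j(z)-\frac12)\le\Delta_0(z)$.
- **(H4)** $\frac1M\sum_jb_j(z)^2\,\mathbf 1\{x\notin X_j\}\le\Delta_0(z)/G$, where $G=\infty$ is allowed.

Condition (H4) says that learning about $b_j$ from outside $X_j$ incurs regret under $f_0$.

**Lemma 4.** *Suppose that a hard family exists and that $\mu(T+J-1)/J\le1/4$. Let $0=t_0<\dots<t_J=N$ be integers. If a policy using $T$ set-ups has worst-case regret $R$, then for some $i$,*

$$R\ge\tfrac14(t_i-t_{i-1})\min\big\{a,\ \tfrac12(t_{i-1}+R/G)^{-1/2}\big\}.\tag{7}$$

*In particular, if $\mu T\le1/4$, then*

$$R(N,T)\ge\tfrac14\min\{aN,\ G^{1/3}N^{2/3}\}.\tag{8}$$

*Proof.* At most $T+J-1$ pairs consisting of a set-up and a window $(t_{i-1},t_i]$ overlap. Under $f_0$, some window $i$ therefore meets at most $(T+J-1)/J$ set-ups in expectation. Let $\mathcal E_j$ be the event that no experiment in this window has $x\in X_j$. By (H2), the average over $j$ of $\mathbb P_0(\mathcal E_j)$ is at least $3/4$.

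Let $\varepsilon$ be the minimum in (7), and put $f_j=f_0+\varepsilon b_j$, which lies in the unit ball. Stop the history at time $t_i$, or earlier if an experiment in the window is chosen with $x\in X_j$. In the latter case, do not record its outcome. The stopped history determines $\mathcal E_j$.

By the chain rule and (H4), the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ of the stopped histories have average at most

$$\frac{\varepsilon^2}2\Big(t_{i-1}+\frac1G\,\mathbb E_0\sum_{l\le N}\Delta_0(z_l)\Big)\le\frac18.$$

Pinsker's and Jensen's inequalities now give a $j$ with $\mathbb P_j(\mathcal E_j)\ge1/2$. By (H1) and (H3), every point with $x\notin X_j$ has gap at least $\varepsilon/2$ under $f_j$. This proves (7). Taking $J=1$ and solving for $R$ gives (8). ∎

### 4.2 Sheared peaks for the squared exponential kernel

We shear a grid of peaks slightly, so that no two share a value of $x_1$.

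**Lemma 5.** *For $n\ge4$ and any $0<g\le n^{-Cn}$, there is a hard family with $M\ge n^d/2$, $\mu=1/M$ and $a=G=g$.*

*Proof.* Let $\Gamma$ be the $n$ Fekete nodes, and put $\eta=1/(8n^2)$. The nodes are at least $4\eta$ apart. Define a linear map $w:\mathcal Z\to[0,1]^d$ by

$$w_1=\frac{\sum_{l=1}^d\eta^{l-1}z_l}{\sum_{l=1}^d\eta^{l-1}},\qquad w_l=z_l\quad(l\ge2).$$

The map and its inverse have bounded norm.

Index the family by those $\gamma\in\Gamma^d$ for which $\gamma_1$ is neither the smallest nor the largest node. There are $M=(n-2)n^{d-1}$ of them. Since $\gamma_1\in[4\eta,1-4\eta]$, the point $z^\gamma=w^{-1}(\gamma)$ lies in $\mathcal Z$.

If two indices first differ in position $l$, the first coordinates of their points differ by at least $\eta^{l-1}(4\eta-2\eta)\ge2\eta^d$. The sets $X_\gamma=\{x:|x_1-z_1^\gamma|<\eta^d\}$ are therefore disjoint, which gives (H2).

With $\pi(t)=\prod_{\xi\in\Gamma}(t-\xi)$, put

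$$f_0=-a_0E\sum_{l=1}^d\pi(w_l)^2,\qquad b_\gamma=k(\cdot,z^\gamma)\prod_{l=1}^dL_{\gamma_l}(w_l).$$

Every $z^\gamma$ maximises $f_0$. By (1), condition (H1) holds when $a_0=n^{-Cn}$ and $a\le n^{-Cn}$.

Let $\delta(z)$ be the distance from $w(z)$ to $\Gamma^d$. Since $|\pi(t)|\ge(2\eta)^{n-1}\operatorname{dist}(t,\Gamma)$, we have $\Delta_0\ge n^{-Cn}\delta^2$.

Now let $x\notin X_\gamma$, and consider the point of $\Gamma^d$ nearest to $w(z)$.

- If it is $\gamma$, then $\delta(z)\ge c\eta^d$, while $|b_\gamma(z)|\le1$.
- If it is another point, the product of Lagrange polynomials vanishes there, so $|b_\gamma(z)|\le Cn^2\delta(z)$.

In both cases $|b_\gamma(z)|\le n^C\delta(z)$, and hence $\Delta_0(z)\ge g\,b_\gamma(z)^2$. This gives (H4). It also gives (H3), because $b-\frac12\le b^2$. ∎

**Lower bound in Theorem 1(b).** Take $n=\max\{4,\lceil(8T)^{1/d}\rceil\}$, so that $\mu T\le1/4$. If $T=o(m^d)$, then $n\log n=o(\log N)$. We may thus take $a=G=N^{-o(1)}$ in (8). ∎

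**Lower bound in Theorem 1(a).** Take $n=\lfloor cm\rfloor$, with $c$ small enough that Lemma 5 allows $a=G=N^{-1/4}$. Put $J=\lceil8T/M\rceil$, which satisfies the hypothesis of Lemma 4. Put $\zeta=2^{-J-3}$, so that $\zeta\ge2^{-C\lambda-4}$. We show that every policy has worst-case regret $R\ge cN^{1/2+\zeta}$.

If $N^\zeta<2$, this follows from the unconstrained bound [2]. We may therefore assume that $N^\zeta\ge2$ and $R\le N^{1/2+\zeta}$. Set

$$\tau_i=1+2\zeta-2^{-i-2}\quad(0\le i\le J),\qquad t_0=0,\qquad t_i=\lfloor N^{\tau_i}\rfloor\quad(i\ge1).$$

Then $t_J=N$. Since $\tau_i-\tau_{i-1}\ge2\zeta$, we have $t_i-t_{i-1}\ge N^{\tau_i}/2$. Since $\tau_0=3/4+2\zeta$, we also have $t_{i-1}+R/G\le2N^{\tau_{i-1}}$ and $a\ge N^{-\tau_{i-1}/2}$. Now (7) gives

$$R\ge cN^{\tau_i-\tau_{i-1}/2}=cN^{1/2+\zeta}.\qquad∎$$

Part (c) is proved in the supplementary material.

### 4.3 Tilted ridges for Matérn kernels

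Fix a smooth function $0\le\psi\le1$ supported in $(-1,1)^d$, with $\psi(0)=1$. Fix also a smooth compactly supported $\chi$ equal to $1$ on $\mathcal Z$.

We use disjointly supported bumps $b_j(z)=\psi((z-z^j)/h)$, centred at maximisers $z^j=(x^j,u^j)$ of $f_0$. Their norms are $O(h^{-\nu})$. Suppose that $\|f_0\|\le1/2$, and that $\Delta_0(z)\ge g$ whenever $b_j(z)\ne0$ and $x\notin X_j$. Then (H1), (H3) and (H4) hold with

$$a=\min(ch^\nu,g),\qquad G=Mg.\tag{9}$$

**The terms $\rho_1$ and $\rho_2$.** The bound $cN\rho_2$ is from [2]. For $\rho_1$, take $f_0=0$, $L=\lceil(4T)^{1/p}\rceil$ and $h=1/(2L)$. Centre the bumps at $(x^j,0)$, where $x^j$ ranges over $\{0,1/L,\dots,1-1/L\}^p$, and let $X_j=\{x:\|x-x^j\|_\infty<h\}$. Then $g=\infty$ and $\mu=L^{-p}$, so (8) gives $cN\rho_1$.

**The term $\rho_3$.** Let $L,n$ be positive integers, put $h=1/(2L)$, and suppose that $nh\le1/4$. The function

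$$f_0(z)=-c\,n^{-s}\chi(z)\sin^2\!\big(\pi(nx_1-u_1)\big)$$

has norm at most $1/2$. Its maximisers form ridges that are almost parallel to the slices $\{x=\text{const}\}$.

For the centres, let every coordinate other than $x_1$ range over $\{0,1/L,\dots,1-1/L\}$, and let $x_1=(i+u_1)/n$ with $0\le i<n$. This gives $M=nL^{d-1}$ disjoint bumps. Put

$$X_j=\{x:\ |x_1-x_1^j|<2h/n,\ \ |x_l-x_l^j|<h\text{ for }2\le l\le p\}.$$

Distinct pairs $(i,u_1)$ give distinct multiples of $2h/n$ as $x_1^j$. Each $x$ therefore lies in at most $2L^{q-1}$ of the sets, so we may take $\mu=2/(nL^p)$.

If $b_j(z)\neq0$ and $x\notin X_j$, then $2h\le n|x_1-x_1^j|<nh$ and $|u_1-u_1^j|<h$. So $nx_1-u_1$ is at distance at least $h$ from the integers. Hence (9) holds with

$$g=cn^{-s}h^2,\qquad G\asymp n^{1-s}h^{3-d}.$$

Now take $L=\lceil\rho_3^{-1/\nu}\rceil$ and $n=\lceil8T/L^p\rceil$, so that $\mu T\le1/4$. We may assume that $\rho_3\ge\rho_1$ and that $\rho_3/\rho_2$ exceeds a large constant, since otherwise the previous bounds suffice.

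The first assumption gives $n\asymp Th^p$. The definition of $\rho_3$ then reads $G\asymp Nh^{3\nu}$.

By the second assumption, $n^{1-s}h^{3-\nu}\asymp Nh^{2\nu+d}$ is large. Since $\nu-3<s-1$, this implies $nh\le1/4$, as required. It also implies $n^{-s}h^2=n^{1-s}h^3/(nh)\ge h^\nu$, so $a\asymp h^\nu$.

Both terms in (8) are thus of order $Nh^\nu\asymp N\rho_3$. This completes the proof of Theorem 2. ∎

**Proof of Corollary 3.** Substitute $T=N^{\theta/(2\nu+d)}$ in Theorem 2. We have $\rho_1\le\rho_2$ exactly when $\theta\ge p$, and $\rho_3\le\rho_2$ exactly when $\theta\ge p+(\nu-3)/(s-1)$. Section 3.2 showed that $\theta^*\le d$. Only the bound $\theta^*\ge d(\nu-d)/(s+d-2)$ remains.

Take $n=\lceil(4T)^{1/d}\rceil$ and $h=1/(4n)$. Put $w_1=z_1-\sum_{l\ge2}n^{1-l}z_l$ and $w_l=z_l$ for $l\ge2$, and let

$$f_0=-c\,n^{-s}\chi\sum_{l=1}^d\sin^2(\pi nw_l).$$

Centre the bumps at the $n^d$ points with $w\in\{0,1/n,\dots,1-1/n\}^d$. Their first coordinates are distinct multiples of $n^{-d}$, so the sets $X_j=\{x:|x_1-x_1^j|<n^{-d}/2\}$ are disjoint.

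On the support of $b_j$ we have $\Delta_0\ge cn^{2-s}|z-z^j|^2$. Hence (9) holds with $g=cn^{2-s-2d}$, and (8) gives

$$R(N,T)\ge cN\min\big\{T^{-(s+2d-2)/d},\ (NT^{(s+d-2)/d})^{-1/3}\big\}.$$

If $\theta<d(\nu-d)/(s+d-2)$, both terms in the minimum exceed $\rho_2$ by a power of $N$. ∎

## 5 Conclusion

Sharing set-ups makes an optimum cheap to find, but need not make it cheap to operate near one while searching. For the squared exponential kernel, near-optimal total regret needs the same order of set-ups whether one variable is constrained or all of them are. For Matérn kernels, the saving from free variables is intact up to $\nu=3$ and disappears from the exponent as $\nu\to\infty$.

One case is left open. For $\nu>3$ and $d\ge3$, our bounds match up to logarithms when $T\le N^{p/(3\nu+d-3)}$ or $T\ge N^{d/(2\nu+d)}$. Between these values we have shown that a third regime exists, but have not determined its exact rate.

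## Supplementary material

### Proof of Lemma 2

We use a theorem of Birman and Solomyak [17]. If $\sigma>1/2$, $I$ is a bounded interval and $v\in H^\sigma(I)$, then for each $j\ge1$ there is a piecewise polynomial, with at most $j$ pieces and degree less than $\sigma$, that is uniformly within $Cj^{-\sigma}\|v\|_{H^\sigma(I)}$ of $v$.

*Step 1: the bound on $\Delta^+$.* Let $Q$ be active and interior, and take $z_0\in A\cap Q$. Since $\nu>2$, the second derivatives of $f$ are bounded. Nonnegativity of $\Delta$ at $z_0\pm he_l$ gives $h|\partial_l\Delta(z_0)|\le\Delta(z_0)+Ch^2\le Ch^2$. Taylor's theorem then gives $\Delta^+(Q)\le Ch^2$. In particular, we may assume that $t\le Ch^2$.

*Step 2: each counted cube produces a dip on many parallel lines.* Suppose that $D:=\Delta^+(Q)\ge t\ge C_2\varepsilon$. Let $F=\max_{\mathcal Z} f-f_h$, and let $P$ be a polynomial of degree at most $r$ within $C\varepsilon$ of both $F$ and $\Delta$ on $3Q$. For large $C_2$ we have

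$$\max_{3Q}|P|\asymp D,\qquad P\ge-C\varepsilon\text{ on }3Q,\qquad P(z_0)\le C\varepsilon.$$

Fix a finite set of unit vectors such that no nonzero polynomial of degree at most $r$ vanishes on all the lines they span. By equivalence of norms on polynomials, one of these vectors $e$ has $|P(z_0+\tau_+e)|\ge cD$ for some $\tau_+\in(0,h/2]$. The same equivalence in one variable gives $|P(z_0-\tau_-e)|\ge cD$ for some $\tau_-\in(0,h/2]$. For large $C_2$, both values of $P$ are positive.

Markov's inequality gives $|\nabla P|\le CD/h$ on $3Q$. Hence, for all $v\perp e$ with $|v|\le c'h$,

$$F(z_0+v\pm\tau_\pm e)\ge F(z_0+v)+ct.$$

Let $\varphi_v$ denote the restriction of $f_h$ to the line through $z_0+v$ in direction $e$. That line has a segment in $3Q$ containing both a zero of $\varphi_v'$ and a point where $|\varphi_v''|\ge\kappa:=ct/h^2$. Call such a segment a *dip*.

*Step 3: one line has few dips.* Suppose that a line has $n$ disjoint dips in $\mathcal Z$, and let $\varphi$ be the restriction of $f_h$ to it. Group the dips into consecutive triples. By Rolle's theorem, the first two dips of a triple give a zero of $\varphi''$, and the third contains a point where $|\varphi''|\ge\kappa$. So there are $\lfloor n/3\rfloor$ disjoint intervals on which $|\varphi''|$ passes from $0$ to at least $\kappa$.

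Approximate $\varphi''$ to within $\kappa/3$ using [17] with $\sigma=s-2$. This takes $j\le C\big(1+(\|\varphi\|_{H^s(\mathbb R)}/\kappa)^{1/(s-2)}\big)$ pieces. Each of the intervals contains either a breakpoint or a point where a nonconstant piece equals $\pm\kappa/2$. There are at most $(2r+1)j$ such points. Therefore

$$n\le C\Big(1+\big(\|\varphi\|_{H^s(\mathbb R)}/\kappa\big)^{1/(s-2)}\Big).\tag{10}$$

*Step 4: integration over lines.* Let $W$ be the number of cubes to be counted. At least $cW$ of them have pairwise disjoint triples and share the same direction $e$. By Step 2, the resulting number of disjoint dips, integrated over lines parallel to $e$, is at least $cWh^{d-1}$.

By Plancherel's theorem, the integral of $\|\varphi\|^2_{H^s(\mathbb R)}$ over these lines is at most $C\|f_h\|^2_{H^s(\mathbb R^d)}\le C$. The lines meeting $\mathcal Z$ have bounded measure, and $1/(s-2)<2$. Integrating (10) and applying Hölder's inequality gives $Wh^{d-1}\le C(1+\kappa^{-1/(s-2)})$. Since $\kappa\le C$, this is the claimed bound. ∎

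### Proof of Theorem 1(c)

We hide a spike in a random polynomial, in the manner of lower bounds for adaptive sensing [18].

Fix $\beta\in(\alpha/p,1)$, and put $n=\lceil(\log N)^\beta\rceil$ and $M=n^p$. Let $\phi=(\phi_1,\dots,\phi_M)$ be the Lagrange basis for the product Chebyshev nodes in $[0,1]^p$. The classical bound on their Lebesgue constant gives $\sum_j|\phi_j|\le\Lambda_n=O(\log^pn)$.

Write $c_0=\min_{\mathcal Z}E$, $b=3\sqrt{\log M}$ and $H=8\Lambda_nb/c_0$. Consider

$$f_\vartheta(z)=aE(z)\langle\vartheta,\phi(x)\rangle.$$

Under $\mathbb P_0$ let $\vartheta=\xi$, and under $\mathbb P_j$ let $\vartheta=\xi+He_j$, where $\xi\sim\mathcal N(0,I_M)$. Put $X_j=\{x:|\phi_j(x)|\ge c_0/4\}$.

With probability $1-o(1)$ we have $\|\xi\|_\infty\le b$. On this event, under $\mathbb P_j$:

- by (1), $\|f_\vartheta\|\le1$ if we take $a=n^{-Cn}=N^{-o(1)}$;
- $f_\vartheta\ge7a\Lambda_nb$ when $x$ is the $j$-th node;
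- $f_\vartheta\le3a\Lambda_nb$ when $x\notin X_j$.

Every experiment outside $X_j$ then has gap at least $a$.

Reveal the exact value of $\langle\vartheta,\phi(x)\rangle$ at each set-up. The noisy outcomes can be simulated from these values. By Gram–Schmidt, they amount to at most $T$ measurements $\langle\vartheta,v_t\rangle$ along adaptively chosen orthonormal vectors. The chain rule for the revealed history gives

$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{H^2}{2M}\,\mathbb E_0\sum_t|v_t|^2\le\frac{H^2T}{2M}=o(1).$$

Each $x$ lies in at most $4\Lambda_n/c_0$ of the sets $X_j$. Under $\mathbb P_0$, the probability of ever visiting $X_j$ therefore has average at most $4\Lambda_nT/(c_0M)=o(1)$ over $j$.

By Pinsker's inequality, there is a $j$ such that, with $\mathbb P_j$-probability $1-o(1)$, we have $\|\xi\|_\infty\le b$ and $X_j$ is never visited. Some $f_\vartheta$ in the unit ball thus has expected regret at least $aN/2=N^{1-o(1)}$. The matching upper bound is $R\le2N$. ∎
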